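# Sharp geometry dependence of ensemble Hit-and-Run from a warm start

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ensemble hit-and-run moves a walker along the chord parallel to the difference of two other walkers. We determine how its mixing time depends on the convex body $K\subset\mathbb R^n$, when walkers are updated one at a time. The answer is an explicit affine invariant $\sigma(K)$. It is smallest, of order $\sqrt n$, exactly for ellipsoids, and largest, equal to $n^2/(2n+1)$, exactly for simplices. On every body, an ensemble of any size needs $\Omega(\sigma(K)^2)$ sweeps from some 2-warm start, and hit-and-run with any centered log-concave direction law needs as many steps. For fixed warmness and accuracy, $\max(2n,O(1))$ interacting walkers attain this bound: from a jointly warm start, each walker mixes in $O(\sigma(K)^2)$ sweeps. The joint law mixes in the same time up to logarithms. We also disprove a convexity conjecture on which an earlier analysis rests, and we find the asymptotic worst-case mixing time of the idealized chain from an arbitrary point.

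## 1 Introduction

An affine-invariant sampler behaves identically on a convex body and on all of its affine images. The manuscript [1] proposes an ensemble version of hit-and-run with this property. It analyzes an idealized chain whose direction is the difference of two independent uniform points. Assuming a convexity conjecture, it states an $O(n^4)$ mixing bound, and its introduction suggests $O(n^2)$. It also reports that mixing on hyperrectangles depends only on the dimension.

All hyperrectangles are affinely equivalent, so three questions remain. How much of the geometry survives affine invariance? Could another direction law do better on a given body? Does a small interacting ensemble behave like the idealized chain?

**Hit-and-run** Rapid mixing with uniform directions was proved in [2, 3]. For isotropic bodies, Chen and Eldan [4], Zhang [5], and Kook and Vempala [6] obtained nearly quadratic bounds. With the recent proof of the KLS conjecture (see [7]), the result of [6] gives $O((n/r)^2\log(M/\varepsilon))$ steps from an $M$-warm start on an isotropic body of inradius $r$. These are upper bounds, and they need not be tight on a given body. The ratio of surface area to volume, which plays the main role below, already controls the average local conductance of the ball walk in [8].

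**Ensemble samplers** Difference directions go back to adaptive direction sampling [9] and differential evolution [10]. Affine invariance was emphasized by Goodman and Weare [11]. Recent work treats dimensional scaling [12], the effect of ensemble size for Gaussian targets [13], and geometric ergodicity of ensemble Langevin dynamics [14]. We know of no result in this literature that gives matching bounds for a finite ensemble on each convex body.

**Contribution** Let $Y,Y'$ be independent uniform points of $K$, and let $K|z^\perp$ be the projection of $K$ along $z$. Define
$$\beta(z)=\frac{|z|\,\mathrm{vol}_{n-1}(K|z^\perp)}{\mathrm{vol}_n(K)},\qquad \sigma(K)=\mathbb E\,\beta(Y-Y').$$

1. On every body, neither a larger ensemble nor any centered log-concave direction law beats order $\sigma(K)^2$ from the worst 2-warm start (Theorem 1). This includes ordinary hit-and-run after any linear preconditioning.
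2. For fixed warmness and accuracy, the bound is attained by the idealized chain. It is also attained by each of $N\ge\max(2n,O(1))$ interacting walkers from a jointly warm start. Up to powers of $\log N$, the same upper bound holds for the joint law, and for a walker read at a random time after an i.i.d. warm start (Theorem 2).
3. The quantity $\sigma(K)^2$ takes every order between $n$ and $n^2$, and its only extremizers are ellipsoids and simplices (Lemma 2). On a cylinder over a ball, for example, the mixing time is $\Theta(n)$, while the inradius bound above is of order $n^2$.
4. Conjecture 1 of [1] fails for the cube when $n\ge9$ (Proposition 1). From an arbitrary point, the idealized chain has worst-case mixing time $(\frac12+o(1))\binom{2n}{n}\log\frac1\varepsilon$ for fixed $\varepsilon$ (Theorem 3).

We update one walker at a time, so that the product measure is exactly stationary. We do not analyze the simultaneous update written in Algorithm 1 of [1].

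## 2 Preliminary

Let $n\ge2$, let $\pi$ be uniform on $K$, and write $\sigma=\sigma(K)$. The letters $c,C$ and the symbol $\asymp$ refer to universal positive constants. We write $|\cdot|$ for Euclidean norm and volume. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$ of the stationary measure, and $\operatorname{osc}f=\sup f-\inf f$. Distances between laws are in total variation.

A law is *$M$-warm* if its density with respect to the stationary measure is at most $M$. Section 5 discusses the different convention of [1].

Let $P_z$ average a function over each chord parallel to $z$. This is an orthogonal projection of $L^2(\pi)$. Hit-and-run with random direction $W$ has transition operator $\mathbb EP_W$ and Dirichlet form
$$\mathcal E_W(f)=\mathbb E\|f-P_Wf\|^2.$$

**Algorithm 1** Ensembled Hit-and-Run

> **State:** walkers $X^1,\dots,X^N\in K$, with $N\ge3$.
>
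> **Update:** choose distinct $i,j,k$ uniformly. Replace $X^i$ by a uniform point of the chord through $X^i$ parallel to $X^j-X^k$.
>
> A *sweep* consists of $N$ updates.

**Algorithm 2** Idealized chain, as analyzed in [1]

> **State:** one walker $X\in K$.
>
> **Step:** draw fresh $Y,Y'\sim\pi$. Replace $X$ by a uniform point of the chord through $X$ parallel to $Z=Y-Y'$.

For fixed $(i,j,k)$, an update of Algorithm 1 is an orthogonal projection of $L^2(\pi^{\otimes N})$. Hence both algorithms have transition operators with $0\preceq Q\preceq I$.

We use the following known results. A body is *isotropic* if $\pi$ has mean zero and identity covariance.

- **(F1)** [15, 16] For a log-concave vector $W\in\mathbb R^k$, a seminorm $F$ and $q\ge1$, we have $(\mathbb EF(W)^q)^{1/q}\le Cq\,\mathbb EF(W)$. If $\operatorname{Cov}W\succeq I$, the density of $W$ is at most a constant $C_k$, and $C_1=1$.
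- **(F2)** [7, Theorem 1.1] Isotropic log-concave measures have Poincaré constant at most $C$. By [17], subsets $A,B$ of an isotropic body therefore satisfy $\operatorname{dist}(A,B)\le C\log\frac{2}{\pi(A)\pi(B)}$.
- **(F3)** Let $p>1$, and let $(X,Y)$ be an optimal coupling for the cost $|x-y|^p$ of two laws on $K$ with densities at most $b$. Then $(1-\lambda)X+\lambda Y$ has density at most $b$ for $0\le\lambda\le1$. This is [18, Proposition 9.3.9], applied to the $k$-th power of the density as $k\to\infty$.
- **(F4)** [19] Petty's projection inequality says that $|\{\beta\le1\}|/|K|$ is maximal exactly for ellipsoids. The Rogers–Shephard inequality says that $|K-K|\le\binom{2n}{n}|K|$, with equality exactly for simplices. For any norm, the integral over the boundary of the norm of the unit normal is monotone under inclusion of convex bodies.

Only Lemma 4 uses (F2). Using the earlier bound of [20] instead would multiply our warm-start upper bounds by $\log n$.

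## 3 A Road Map

A stationary step in direction $z$ moves by at most about $z/\beta(z)$. For the lower bound, we find one coordinate in which these steps have size $O(1/\sigma)$.

For the upper bound, we use the dual certificates of Kook and Vempala [6], which represent a divergence by derivatives along chords. Their estimate uses the rotation invariance of the direction law, which a finite ensemble lacks. We use only vector fields of the form $w\nabla h$ and separate the Hessian of $h$ from the gradient of $w$. A Bochner inequality for a suitable weight $w$ then makes the loss from having few directions an *additive* term of order $n$. This is harmless because $\sigma^2\ge cn$.

The outcome is a weak Poincaré inequality in the sense of [21], which we apply with the other walkers frozen.

## 4 Ensembled Hit-and-Run

### 4.1 The distribution of a direction

The vector $Z=Y-Y'$ has density $g/|K|$, where $g(z)=|K\cap(K+z)|/|K|$. Comparisons of $g$ like those below are classical; see [22]. Let $\|\cdot\|_{K-K}$ be the norm with unit ball $K-K$.

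**Lemma 1.** *The function $s\mapsto g(sz)$ is convex on $[0,\infty)$, with derivative $-\beta(z)$ at $0$. Moreover,*
$$(1-\|z\|_{K-K})_+^n\le g(z)\le(1-\beta(z)/n)_+^n.\tag{1}$$
*If $f$ is a $b$-Lipschitz function of $x\cdot\theta$, then $\|f-P_zf\|^2\le2b^2(z\cdot\theta)^2/\beta(z)^2$.*

*Proof.* Let $\ell_y$ be the length of the chord over $y\in K|z^\perp$. Then $|K|g(sz)=\int(\ell_y-s|z|)_+\,dy$, which gives the first claim. By Brunn–Minkowski, $g^{1/n}$ is concave on $K-K$, and (1) follows.

Let $X'=X+\tau z$ be one step from $X\sim\pi$. If $\tau\ge s\ge0$, then $X+sz\in K$. Hence $\mathbb P(|\tau|\ge s)\le2e^{-s\beta(z)}$ and $\mathbb E\tau^2\le4/\beta(z)^2$. Finally, $\|f-P_zf\|^2=\frac12\mathbb E(f(X')-f(X))^2$. ∎

The derivative formula shows that $\sigma$ is affine invariant and that $\sigma(K\times K')=\sigma(K)+\sigma(K')$.

**Lemma 2.** *For every convex body,*
$$c\sqrt n\le\sigma(B_2^n)\le\sigma(K)\le\frac{n^2}{2n+1}.$$
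*The middle inequality is an equality exactly for ellipsoids, and the last exactly for simplices.*

*Proof.* Condition on the ray containing $Z$. Then $u=\beta(Z)/n$ has density proportional to $u^{n-1}\varphi(u)^n$, where $\varphi$ is concave on its support, $\varphi(0)=1$ and $\varphi'(0)=-1$. The support lies in $[0,1]$, and $\varphi(u)/(1-u)$ is nonincreasing. So $u$ is stochastically dominated by $\mathrm{Beta}(n,n+1)$, whose mean is $n/(2n+1)$. This proves the upper bound.

Equality holds exactly when $\varphi(u)=1-u$ on almost every ray, that is, when $g(z)=(1-\|z\|_{K-K})_+^n$. Since $\int g=|K|$, (1) shows that this is equivalent to equality in the Rogers–Shephard inequality.

For the lower bound, let $B$ be a ball with $|B|=|K|$, and put $D_K=\{\beta\le1\}$. By Petty's inequality, the ball of volume $|D_K|$ is $\lambda D_B$ with $\lambda\le1$, and $\lambda=1$ only for ellipsoids. The Riesz rearrangement inequality gives
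$$\iint_{K\times K}\mathbf 1_{rD_K}(x-y)\,dx\,dy\le\iint_{B\times B}\mathbf 1_{r\lambda D_B}(x-y)\,dx\,dy.$$
Therefore $\sigma(K)=\int_0^\infty\mathbb P(Z\notin rD_K)\,dr\ge\sigma(B)/\lambda$. For the unit ball, $\sigma=\mathbb E|Z|\cdot|B_2^{n-1}|/|B_2^n|\asymp\sqrt n$. ∎

By additivity, every box has $\sigma=n/3$, and $B_2^{n-k}\times[0,1]^k$ has $\sigma\asymp\sqrt n+k$.

Both algorithms are affine invariant, and linear maps preserve centered log-concave laws. **For the rest of Section 4 we may therefore take $K$ isotropic.** Let $S=\mathrm{vol}_{n-1}(\partial K)/|K|$, and let $\nu$ be the unit normal at a uniform point of $\partial K$. Cauchy's projection formula and (F1) give
$$\beta(z)=\tfrac S2\,\mathbb E_\nu|z\cdot\nu|,\qquad\sigma\asymp S.\tag{2}$$

### 4.2 The lower bound

The case distinction in the next proof resembles the one in small-ball estimates for norms [23].

**Lemma 3.** *For every centered log-concave vector $W$ with a density, there is a unit vector $\theta$ such that*
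$$\mathbb E\frac{(W\cdot\theta)^2}{\beta(W)^2}\le\frac C{\sigma^2}.$$

*Proof.* Let $b=\max_{|z|=1}\beta(z)$. The norm $\beta$ is the support function of a symmetric convex body containing a vector $b\theta$ with $|\theta|=1$. Thus $b|z\cdot\theta|\le\beta(z)$ for all $z$. This settles the case $b\ge S/80$.

Suppose $b<S/80$. Scale $W$ so that the least eigenvalue of its covariance is $1$, and now let $\theta$ be a corresponding unit eigenvector. Let $U$ be the $5\times n$ matrix whose rows $\nu_1,\dots,\nu_5$ are independent copies of $\nu$.

By (2), $\mathbb E|\nu_i\cdot\nu_j|\le1/40$ for $i\ne j$. Hence the event $G=\{\sum_{i<j}|\nu_i\cdot\nu_j|\le\frac12\}$ has probability at least $\frac12$, and on it $UU^{\mathsf T}\succeq I/2$. Again by (2),
$$\beta(z)\ge\tfrac S{20}\,\mathbb E\big[|Uz|\,\big|\,G\big].$$

For each fixed $U$ in $G$, the vector $UW\in\mathbb R^5$ has density at most $C$ by (F1), so $\mathbb E_W|UW|^{-4}\le C$. Jensen's inequality gives $\mathbb E\beta(W)^{-4}\le CS^{-4}$. Since $\mathbb E(W\cdot\theta)^4\le C$, Cauchy–Schwarz finishes the proof. ∎

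**Theorem 1.** *Let $K$ be any convex body.*

*(a) For every centered log-concave $W$ with a density, there is a 2-warm start from which hit-and-run with direction $W$ stays at distance more than $1/4$ from $\pi$ for all times $t\le c\sigma^2$.*

*(b) For every $N\ge3$, Algorithm 1 has a jointly 2-warm start from which the first walker stays at distance more than $1/4$ from $\pi$ during the first $c\sigma^2$ sweeps.*

*Proof.* (a) Take $\theta$ from Lemma 3. Let $f$ be $8(x\cdot\theta-b)$ clipped to $[-1,1]$, with $b$ chosen so that $\int f\,d\pi=0$. Then $\|f\|^2\ge3/4$ by (F1), and $\mathcal E_W(f)\le C/\sigma^2$ by Lemma 1.

Start from the density $1+f$, and let $1+f_t$ be the density at time $t$. Every orthogonal projection $P$ satisfies
$$\|f-Pf_t\|^2\le\|f-Pf\|^2+\|f-f_t\|^2,$$
as in the noncommutative union bound of [24]. Averaging and iterating gives $\|f-f_t\|^2\le Ct/\sigma^2$.

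For $t\le c\sigma^2$, the expectation of $f$ at time $t$ is therefore $\langle f,f_t\rangle>1/2$. Since $|f|\le1$, the distance from $\pi$ exceeds $1/4$.

(b) Take $W=Z$ and apply the same argument to the function $f(x^1)$ on $K^N$. Its Dirichlet form for one update is $\mathcal E_Z(f)/N$. ∎

Some restriction on $W$ is necessary: coordinate directions mix on the cube in $O(n\log n)$ steps.

### 4.3 A variance inequality

Zhang [5] proves a closely related weighted isoperimetric inequality by needle decomposition. We use optimal transport to get the form we need.

**Lemma 4.** *Let $d\ge0$ be concave on $K$, and suppose $\pi(d\ge s)\ge3/4$ for some $s>0$. For bounded $v\in H^1_{\rm loc}(\operatorname{int}K)$ and $p\ge2$,*
$$\operatorname{Var}v\le\frac{Cp^2}{s^2}\int\min(d,s)^2|\nabla v|^2\,d\pi+Ce^{-p}(\operatorname{osc}v)^2.$$

*Proof.* By Meyers–Serrin approximation and clipping, we may assume that $v$ is locally Lipschitz. Let its median be $0$. Let $\mu$ be $\pi$ conditioned on $\{v\le0,\ d\ge s\}$, so that $\mu\le4\pi$.

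We first bound the transport cost from $\pi$ to $\mu$. Suppose $\varphi_1(x)-\varphi_2(y)\le|x-y|^p$ on $K\times K$. Let $q_1,q_2$ be the quantile functions of $\varphi_1$ under $\pi$ and of $\varphi_2$ under $\mu$. The sets $\{\varphi_1\ge q_1(u)\}$ and $\{\varphi_2\le q_2(u)\}$ have $\pi$-measure at least $1-u$ and $u/4$. By (F2),
$$\int\varphi_1\,d\pi-\int\varphi_2\,d\mu=\int_0^1(q_1-q_2)\,du\le\int_0^1\Big(C\log\frac8{u(1-u)}\Big)^pdu\le(Cp)^p.$$
By Kantorovich duality and Markov's inequality, the optimal coupling $(X,Y)$ has $|X-Y|\le Cp$ except with probability $e^{-p}$.

The point $X_\lambda=(1-\lambda)X+\lambda Y$ has law at most $4\pi$ by (F3), and $d(X_\lambda)\ge\lambda s$ by concavity. Since $v_+(Y)=0$, integration along the segment gives
$$\int v_+^2\,d\pi\le Cp\int_0^1\!\int_{\{d\ge\lambda s\}}v_+|\nabla v|\,d\pi\,d\lambda+e^{-p}(\operatorname{osc}v)^2.$$
The double integral equals $s^{-1}\int\min(d,s)\,v_+|\nabla v|\,d\pi$. Apply Young's inequality and absorb $\frac12\int v_+^2\,d\pi$ on the left. Adding the same bound for $v_-$ completes the proof. ∎

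The next lemma is the main analytic step. Its duality argument adapts the link between divergence estimates and weighted Poincaré inequalities in [25, 6].

**Lemma 5.** *Let $|\cdot|_*\ge|\cdot|$ be a norm, let $S_*=S\,\mathbb E_\nu|\nu|_*$, and let $a\ge1$. Suppose that a bounded function $f$ satisfies*
$$\langle f,\operatorname{div}(w\nabla h)\rangle^2\le D^2\int\big(a\,w^2|\nabla^2h|_{\rm HS}^2+|\nabla w|_*^2|\nabla h|^2\big)\,d\pi\tag{3}$$
*for all Lipschitz $w$ and all $h\in C_c^\infty(\operatorname{int}K)$. Then, for $p\ge2$,*
$$\operatorname{Var}f\le C(ap+S_*^2p^2)D^2+Ce^{-p}(\operatorname{osc}f)^2.$$

*Proof.* **Step 1: the weight.** Put
$$d(x)=\min_{|\eta|_*=1}\ \max_{y\in K}\ (y-x)\cdot\eta.$$
This function is concave, is positive exactly on $\operatorname{int}K$, and satisfies $|\nabla d|_*=1$ almost everywhere. The coarea formula and the monotonicity in (F4) give $\pi(d<r)\le rS_*$.

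Set $s=1/(4S_*)$, $r_0=se^{-p}$ and $\Lambda=\{d<r_0\}$. Then $\pi(d\ge s)\ge3/4$ and $\pi(\Lambda)\le e^{-p}$. Define
$$\Phi(r)=\int_0^r(1+t/r_0)^{-1/p}\,dt,\qquad\rho=\Phi(d),\qquad w=\rho^2.$$
We have $\frac14\min(d,s)\le\rho\le d$ and $|\nabla w|_*\le2\rho$. Since $\Phi(r)\ge r\Phi'(r)$,
$$\gamma:=-\frac{\Phi\Phi''}{\Phi'^2}(d)\ge\frac{d}{p(r_0+d)}.$$
In particular, $\gamma\ge0$ on $K$ and $\gamma\ge1/(2p)$ off $\Lambda$.

**Step 2: a Bochner inequality.** Write $\phi=\operatorname{div}(w\nabla h)$ and $q=\nabla w\cdot\nabla h$. Suppose first that $d$ is smooth. Bochner's formula for the weight $w^2=e^{-U}$ reads
$$\int(\phi+q)^2\,d\pi=\int w^2\big(|\nabla^2h|_{\rm HS}^2+\nabla^2U(\nabla h,\nabla h)\big)\,d\pi.$$
Here $U=-4\log\Phi(d)$, so concavity of $d$ gives $w^2\nabla^2U(\nabla h,\nabla h)\ge(1+\gamma)q^2$. Hence
$$\int w^2|\nabla^2h|_{\rm HS}^2\,d\pi\le\int(\phi^2+2\phi q-\gamma q^2)\,d\pi.$$
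This inequality involves only first derivatives of $d$, so it extends to our $d$ by mollification.

Off $\Lambda$ we use $2\phi q-\gamma q^2\le2p\phi^2$. On $\Lambda$ we use $2\phi q\le a\phi^2+q^2/a$. Since $q^2\le4w|\nabla h|^2$, hypothesis (3) yields
$$\langle f,\phi\rangle^2\le D^2\int\big(A\phi^2+8w|\nabla h|^2\big)\,d\pi,\tag{4}$$
where $A=3ap$ off $\Lambda$ and $A=2a^2$ on $\Lambda$.

**Step 3: duality.** By (4) and the Riesz representation theorem, there are a function $f_0$ and a vector field $\xi$ such that
$$\int\Big(\frac{f_0^2}A+\frac{|\xi|^2}8\Big)d\pi\le D^2,\qquad\langle f-f_0,\operatorname{div}(w\nabla h)\rangle=-\int\rho\,\xi\cdot\nabla h\,d\pi$$
for every test function $h$. Thus $v=f-f_0\in L^2$ satisfies $\Delta(wv)=\operatorname{div}(v\nabla w+\rho\xi)$ in distributions. Interior regularity for the Laplacian gives $wv\in H^1_{\rm loc}$, and hence $v\in H^1_{\rm loc}$. Consequently,
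$$\int w\nabla v\cdot\nabla h\,d\pi=\int\rho\,\xi\cdot\nabla h\,d\pi$$
for every compactly supported $h\in H^1$.

Take $h=\chi_k^2v$, where $\chi_k=\min(1,(kd-1)_+)$. We have $\rho|\nabla\chi_k|\le2\cdot\mathbf 1_{\{d\le2/k\}}$, so $\epsilon_k=\|v\rho\nabla\chi_k\|\to0$. The numbers $x_k=\|\chi_k\rho\nabla v\|$ satisfy
$$x_k^2\le2\epsilon_kx_k+\|\xi\|(x_k+2\epsilon_k).$$
Letting $k\to\infty$ gives $\|\rho\nabla v\|^2\le\|\xi\|^2\le8D^2$.

**Step 4: conclusion.** Let $\bar v$ be $v$ clipped to $[\inf f,\sup f]$. Treating $\Lambda$ and its complement separately gives
$$\|f-\bar v\|^2\le3apD^2+e^{-p}(\operatorname{osc}f)^2.$$
Lemma 4 gives $\operatorname{Var}\bar v\le CS_*^2p^2D^2+Ce^{-p}(\operatorname{osc}f)^2$. Together these prove the lemma. ∎

To verify (3), we use certificates as in [6]. For vectors $z,y$, the function
$$\Gamma_{z,y}=\partial_z(w\,\partial_yh)=w\,y^{\mathsf T}\nabla^2h\,z+(z\cdot\nabla w)(y\cdot\nabla h)$$
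satisfies $P_z\Gamma_{z,y}=0$. If a random pair $(W,V)$ has $\mathbb EWV^{\mathsf T}=I$, then $\mathbb E\Gamma_{W,V}=\operatorname{div}(w\nabla h)$. Hence
$$\langle f,\operatorname{div}(w\nabla h)\rangle=\mathbb E\langle f-P_Wf,\Gamma_{W,V}\rangle.\tag{5}$$
The square of the right side is at most $\mathcal E_W(f)\,\mathbb E\|\Gamma_{W,V}\|^2$.

### 4.4 Directions from finitely many walkers

Fix $\omega=(Y_1,\dots,Y_m)\in K^m$. Let $W=Y_j-Y_k$ for a uniform ordered pair $j\ne k$, and write $\mathcal E_\omega=\mathcal E_W$. For an index set $J$ with sample mean $\bar Y_J$, put
$$R_J=\sum_{j\in J}(Y_j-\bar Y_J)(Y_j-\bar Y_J)^{\mathsf T},\qquad\Sigma_J=\mathbb E_{j,k}\big[WW^{\mathsf T}\mathbf 1_{j,k\in J}\big]=\frac{2|J|\,R_J}{m(m-1)}.$$

By (F1), we can fix a universal $c_0>0$ with $\mathbb Ee^{c_0|Y\cdot\theta|}\le2$ for $Y\sim\pi$ and all unit $\theta$. For $0<\delta\le\frac12$, call $\omega$ *$\delta$-good* if both of the following hold:

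- No slab of width $2\delta$ contains $0.7m$ or more of the points.
- At least $0.8m$ of the points satisfy both $|Y_j|^2\le n/\delta$ and $\mathbb E_\nu e^{c_0|Y_j\cdot\nu|}\le2/\delta$.

The first condition implies
$$R_J\succeq0.1\,m\delta^2I\quad\text{whenever }|J|\ge0.8m.\tag{6}$$

**Lemma 6.** *Suppose $n+1\le0.6m$. Under $\pi^{\otimes m}$, the probability that $\omega$ is not $\delta$-good is at most $(C\delta)^{m/10}$. If $\omega$ is $\delta$-good, then for bounded $f$ and $p\ge2$,*
$$\operatorname{Var}f\le C\delta^{-3}\sigma^2p^2(\log m)^2\,\mathcal E_\omega(f)+Ce^{-p}(\operatorname{osc}f)^2.$$

*Proof.* Suppose a slab of width $2\delta$ contains the points indexed by $J$, where $|J|\ge0.7m$. The polytope
$$\{(\theta,b)\in\mathbb R^{n+1}:|Y_j\cdot\theta-b|\le\delta\text{ for all }j\in J\}$$
is almost surely bounded, so it has a vertex with $|\theta|\ge1$. This vertex is determined by $n+1$ of the points and $n+1$ signs. Given those points, each of the at least $0.1m$ others in $J$ satisfies its constraint with probability at most $2\delta$, by (F1). A union bound over $J$, the determining points and the signs gives probability at most $8^m(2\delta)^{m/10}$.

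By Markov's inequality, each point violates the bounds in the second condition with probability at most $2\delta$. So that condition fails with probability at most $2^m(2\delta)^{m/5}$. This proves the first claim.

Now let $\omega$ be good, and let $J$ index the points satisfying those two bounds. Put
$$V=\Sigma_J^{-1}W\mathbf 1_{j,k\in J},\qquad|\eta|_*=|\eta|+\max_{j\in J}|Y_j\cdot\eta|.$$
Then $\mathbb EWV^{\mathsf T}=I$, and $\mathbb EVV^{\mathsf T}=\Sigma_J^{-1}\preceq C\delta^{-2}I$ by (6). Whenever $V\ne0$, we have $|W|^2\le4n/\delta$ and $|W\cdot\eta|\le2|\eta|_*$. Thus, for symmetric $H$,
$$\mathbb E(V^{\mathsf T}HW)^2\le C\delta^{-3}n|H|_{\rm HS}^2,\qquad\mathbb E(W\cdot\eta)^2(V\cdot\xi)^2\le C\delta^{-2}|\eta|_*^2|\xi|^2.$$
By (5), condition (3) holds with $a=n/\delta$ and $D^2=C\delta^{-2}\mathcal E_\omega(f)$.

Jensen's inequality gives $\mathbb E_\nu|\nu|_*\le1+c_0^{-1}\log(2m/\delta)$. Now apply Lemma 5, using $S\asymp\sigma$ and $n\le C\sigma^2$. ∎

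To remove the logarithm for a single walker, we also average over $\omega$.

**Lemma 7.** *Suppose $n+1\le0.6m$ and $m\ge10$, and let $\delta$ be a fixed universal constant. Let $\omega\sim\pi^{\otimes m}$ and $V=\Sigma_{\{1,\dots,m\}}^{-1}W\,\mathbf 1_{\{\omega\text{ is }\delta\text{-good}\}}$. Then $\mathbb E(V\cdot\xi)^4\le C$ for every unit vector $\xi$.*

*Proof.* By symmetry, take $(j,k)=(1,2)$. Let $R=R_{\{1,\dots,m\}}$ and $J=\{3,\dots,m\}$. Then $R=R_J+GG^{\mathsf T}$, where $G$ has the two columns
$$\frac{Y_1-Y_2}{\sqrt2},\qquad\sqrt{\frac{2(m-2)}m}\Big(\frac{Y_1+Y_2}2-\bar Y_J\Big).$$
The identity $G^{\mathsf T}R^{-1}=(I+G^{\mathsf T}R_J^{-1}G)^{-1}G^{\mathsf T}R_J^{-1}$ gives $|G^{\mathsf T}R^{-1}\xi|\le|G^{\mathsf T}R_J^{-1}\xi|$.

Let $\zeta=mR_J^{-1}\xi$ if $R_J\succeq0.1m\delta^2I$, and $\zeta=0$ otherwise. Then $|\zeta|\le C$, and $\zeta$ is independent of $(Y_1,Y_2)$. By (6),
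$$|V\cdot\xi|\le C\big(|Y_1\cdot\zeta|+|Y_2\cdot\zeta|+|\bar Y_J|\big).$$
Since $\mathbb E|\bar Y_J|^2=n/(m-2)\le1$, all three terms have bounded fourth moments by (F1). ∎

We can now prove the matching upper bounds.

**Theorem 2.** *Let $K$ be any convex body, $M\ge2$, $0<\varepsilon\le1/4$ and $L=\log(M/\varepsilon)$.*

*(a) From an $M$-warm start, Algorithm 2 is within $\varepsilon$ of $\pi$ after $C\sigma^2L^3$ steps.*

*For Algorithm 1, assume $N\ge\max(2n,CL)$.*

*(b) From a jointly $M$-warm start, every walker is within $\varepsilon$ of $\pi$ after $T\ge C\sigma^2ML^2/\varepsilon^2$ sweeps.*

*(c) From such a start, the joint law is within $\varepsilon$ of $\pi^{\otimes N}$ after $C\sigma^2L\log^4(NM/\varepsilon)$ sweeps.*

*(d) Suppose instead that the walkers start i.i.d. from an $M$-warm law, and let $T\ge(M/\varepsilon)^C\sigma^2\log^2N$. Then the law of a walker at a uniformly random update of the first $T$ sweeps is within $\varepsilon$ of $\pi$.*

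*With Theorem 1, the mixing times in (a) and (b) are therefore $\Theta(\sigma(K)^2)$ for fixed $M$ and $\varepsilon$.*

*Proof.* We first record how a variance inequality gives mixing. Suppose that $B\ge1$ and
$$\operatorname{Var}F\le B\langle F,(I-Q)F\rangle+\eta\quad\text{whenever }0\le F\le M.$$
Since $Q^2\preceq Q$, we have $\operatorname{Var}QF\le\operatorname{Var}F-\langle F,(I-Q)F\rangle$. So the densities from an $M$-warm start satisfy
$$\operatorname{Var}F_t\le Me^{-t/B}+\eta.\tag{7}$$
The distance to stationarity is at most $\frac12\sqrt{\operatorname{Var}F_t}$.

Next, suppose that $W$ has the law of $Z$, and that $\mathbb E(V\cdot\xi)^4\le C$ for unit $\xi$. Then $\mathbb E|V|^4\le Cn^2$. Cauchy–Schwarz and (F1) give
$$\mathbb E\|\Gamma_{W,V}\|^2\le C\int\big(n\,w^2|\nabla^2h|_{\rm HS}^2+|\nabla w|^2|\nabla h|^2\big)\,d\pi.\tag{8}$$

(a) Take $W=Z$ and $V=Z/2$. Then (5), (8) and Lemma 5 give
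$$\operatorname{Var}f\le C\sigma^2p^2\mathcal E_Z(f)+Ce^{-p}(\operatorname{osc}f)^2.$$
Apply (7) with $p=CL$.

For the other parts, the assumption on $N$ ensures that $m\ge10$ and $n+1\le0.6m$ whenever $m\ge0.9N$. In (b) and (c), take $m=N-1$, and fix a universal $\delta$ for which the failure probability in Lemma 6 is at most $e^{-N}$. Given $F$ on $K^N$, let $F_\omega$ be $F$ as a function of walker $i$, with the others frozen at $\omega$. Put $\mathcal E_i(F)=\mathbb E_\omega\mathcal E_\omega(F_\omega)$, where $\omega\sim\pi^{\otimes m}$. Then
$$\langle F,(I-Q)F\rangle=\frac1N\sum_i\mathcal E_i(F).$$

(b) Let $F$ be the density after $T$ sweeps. By the spectral theorem,
$$\mathcal E_i(F)\le N\|F_0\|^2\max_{0\le\lambda\le1}\lambda^{2NT}(1-\lambda)\le M/T.$$
The function $f=\mathbb E_\omega[F_\omega\mathbf 1_{\{\omega\text{ good}\}}]$ differs from the marginal density of walker $i$ by at most $Me^{-N}$.

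For each good $\omega$, apply (5) to $F_\omega$ with the vector $V$ of Lemma 7. Average over $\omega$, and then use Cauchy–Schwarz and (8). This shows that $f$ satisfies (3) with the Euclidean norm, $a=n$ and $D^2=CM/T$. Hence
$$\operatorname{Var}f\le C\sigma^2p^2M/T+Ce^{-p}M^2.$$
Taking $p=CL$ proves (b).

(c) For $0\le F\le M$, the Efron–Stein inequality and Lemma 6 give
$$\operatorname{Var}F\le C\sigma^2p^2(\log N)^2\sum_i\mathcal E_i(F)+CN(e^{-p}+e^{-N})M^2.$$
Apply (7) with $p=C\log(NM/\varepsilon)$.

(d) We use entropy production, in the manner of [26]. The density $F_t$ after $t$ updates is symmetric and at most $M^N$. In particular, $\operatorname{Ent}F_t\le N\log M$. Let $P$ be the update with $(i,j,k)=(1,2,3)$. Convexity and symmetry give
$$\operatorname{Ent}F_{t+1}\le\operatorname{Ent}PF_t=\operatorname{Ent}F_t-\mathrm{KL}(F_t\,\|\,PF_t).$$
So the average of $\mathrm{KL}(F_t\,\|\,PF_t)$ over $0\le t<NT$ is at most $(\log M)/T$.

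Take $m=\lceil0.9N\rceil$, and let $G_t$ be the marginal density of the first $m+1$ walkers. Marginalization commutes with $P$, and $\sqrt{PG_t}$ lies in the range of $P$. Therefore
$$\mathrm{KL}(F_t\,\|\,PF_t)\ge\mathrm{KL}(G_t\,\|\,PG_t)\ge\|\sqrt{G_t}-\sqrt{PG_t}\|^2\ge\|\sqrt{G_t}-P\sqrt{G_t}\|^2.$$

Now let $t$ be uniform and let $\omega=(X_t^2,\dots,X_t^{m+1})$. Let $\psi$ be the conditional density of $X_t^1$ given $(t,\omega)$. Then
$$\mathbb E\,\mathcal E_\omega(\sqrt\psi)\le\frac{\log M}T,\qquad\mathbb E\operatorname{Ent}\psi\le\frac{N\log M}{N-m}\le C\log M.$$
The first bound follows from the preceding display and symmetry. The second follows from the chain rule for relative entropy, whose terms are nonnegative and nondecreasing for an exchangeable law.

With $\delta=cM^{-12}$, the configuration $\omega$ fails to be good with probability at most $M^N(C\delta)^{m/10}\le e^{-N}$. For good $\omega$, apply Lemma 6 to $f=\min(\sqrt\psi,e^{p/4})$. Clipping does not increase $\mathcal E_\omega$, and
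$$\|\sqrt\psi-f\|^2\le\int_{\{\psi>e^{p/2}\}}\psi\,d\pi\le\frac2p(\operatorname{Ent}\psi+1).$$
Since $d_{\rm TV}(\psi\pi,\pi)^2\le1-(\int\sqrt\psi\,d\pi)^2=\operatorname{Var}\sqrt\psi$, we obtain
$$\mathbb E\,d_{\rm TV}(\psi\pi,\pi)^2\le e^{-N}+\frac{C\delta^{-3}\sigma^2p^2(\log N)^2\log M}T+\frac{C\log M}p.$$
Take $p=C(\log M)/\varepsilon^2$ and use convexity of total variation. ∎

Part (d) is an upper bound only, since the start in Theorem 1(b) is not identically distributed. We do not claim that the logarithms or the dependence on $M/\varepsilon$ are optimal.

## 5 The Convexity Conjecture and Arbitrary Starts

Let $\ell(\theta)$ be the length of the longest chord in the unit direction $\theta$. For $\theta=Z/|Z|$, put $U=\ell(\theta)\theta=Z/\|Z\|_{K-K}$. The analysis in [1] uses the sets
$$K_r=\{x\in K:\mathbb P(x+rU\in K)\ge15/16\}.$$
(We have restored the factor $r$, which is missing from the displayed definition of $\kappa$ in [1].) Conjecture 1 of [1] says that $K_r$ is convex. Its Lemma 3 states that $\pi(K_r)\ge1-Cnr$, and suggests that $\sqrt n$ might replace $n$.

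**Proposition 1.** *(a) For $K=[0,1]^n$, $n\ge9$ and $0<r\le\frac12$, the set $K_r$ is not convex.*

*(b) For every convex body, $1-48\sigma r\le\pi(K_r)\le e^{-c\sigma r}$. In particular, $\sqrt n$ cannot replace $n$ for boxes.*

*Proof.* (a) Here $U=Z/\|Z\|_\infty$. The events $\{U_i=-1\}$ are almost surely disjoint, and each has probability $1/(2n)$.

Put $x^{(i)}=r\mathbf 1-\eta e_i$ for small $\eta>0$. Then $x^{(i)}+rU\notin K$ exactly when $U_i<-1+\eta/r$. As $\eta\to0$, this probability tends to $1/(2n)<1/16$. So every $x^{(i)}$ lies in $K_r$ when $\eta$ is small.

The average $\bar x$ of these points has all coordinates below $r$. Thus $\bar x+rU\notin K$ whenever some $U_i=-1$, which has probability $1/2$.

(b) Given $U$, the variable $u=\|Z\|_{K-K}$ has density proportional to $u^{n-1}\varphi(u)^n$, with $\varphi$ concave and nonnegative on $[0,1]$. Then $\varphi(u)/(1-u)$ is nondecreasing, so $\mathbb E[u\mid U]\ge n/(2n+1)\ge1/3$. Hence $\mathbb E\beta(U)\le3\sigma$. Lemma 1 gives $\mathbb P(X+rU\notin K)\le3\sigma r$ for an independent $X\sim\pi$, and Markov's inequality gives the lower bound.

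For the upper bound, take $K$ isotropic. By (F1), every unit $\theta$ satisfies $\mathbb P(U\cdot\theta>\frac14)\ge\mathbb P(Z\cdot\theta>\frac14)\ge\frac14$. So points of $K_r$ are at distance at least $r/4$ from $\partial K$. The function $t\mapsto\pi(\operatorname{dist}(\cdot,\partial K)\ge t)$ is log-concave, with derivative $-S$ at $0$. Thus $\pi(K_r)\le e^{-Sr/4}$. ∎

Finally, we drop the warm start. Let $t_K(\varepsilon)$ be the number of steps after which Algorithm 2 is within $\varepsilon$ of $\pi$ from every interior point.

**Theorem 3.** *For fixed $\varepsilon\in(0,1)$ and $n\to\infty$,*
$$\sup_Kt_K(\varepsilon)=\Big(\frac12+o(1)\Big)\binom{2n}n\log\frac1\varepsilon,$$
*and simplices attain this asymptotic value.*

*Proof.* Put $\kappa=2/\binom{2n}n$. By (1), the density of $Z/|Z|$ on the sphere satisfies
$$f_H(\theta)=\frac1{|K|}\int_0^\infty r^{n-1}g(r\theta)\,dr\ge\frac{\kappa\,\ell(\theta)^n}{2n|K|}.$$

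Let $\alpha$ be the distance from $x$ to $\partial K$ in direction $\theta$, and let $\ell(x,\theta)$ be the length of the chord. Both are at most $\ell(\theta)$. The transition density with respect to $\pi$ at $x+r\theta$ is therefore
$$\frac{2|K|f_H(\theta)}{\ell(x,\theta)\,r^{n-1}}\ge\frac\kappa n\Big(\frac\alpha r\Big)^{n-1}.$$
Integrating in polar coordinates, the right side restricted to $\alpha/n\le r\le\alpha$ has mass $(1-1/n)\kappa$. Once normalized, it is $n^n$-warm.

Thus each step draws from an $n^n$-warm law with probability $(1-1/n)\kappa$, whatever the current point. By Theorem 2(a), a further $t_0=n^{O(1)}$ steps bring the chain within $1/n$ of $\pi$. So the distance at time $t\ge t_0$ is at most
$$\big(1-(1-1/n)\kappa\big)^{t-t_0}+1/n,$$
which gives the upper bound.

For the lower bound, take $K=\{x\ge0:\sum x_i\le1\}$. For $z\ge0$ we have $g(z)=(1-\sum z_i)_+^n$, and integration gives $\mathbb P(Z\ge0)=\kappa/2$. With probability $(1-\kappa)^t$, each of the first $t$ directions has coordinates of both signs.

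For such a direction $z$, the chord through $x$ has length at most $C_z|x|$. On this event, the position at time $t$ therefore tends to $0$ as the starting point does. Hence the worst distance at time $t$ is at least $(1-\kappa)^t$. ∎

In [1], a start is called warm if it is within $\varepsilon$ of $\pi$ in total variation. This includes $(1-\varepsilon)\pi+\varepsilon\delta_x$. By Theorem 3, halving the error of such a start can take order $4^n/\sqrt n$ steps. Closeness in total variation alone therefore cannot replace the warm-start assumption in Theorem 2(a).
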